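# Underparameterized least-squares CNNs are not minimax optimal for infinite dimensional outputs with trace-class noise: a reverse separation from kernel methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nishimura & Suzuki (2024) give the rate $\rho_n=n^{-(2-r)\alpha/(2\alpha+1)}$ for least squares over dilated convolutional neural networks (CNNs) with infinite dimensional inputs and outputs, where $\alpha$ is the smoothness and $r$ describes the decay of the outputs. We show that, for a wide range of architectures, this rate is a limit of the estimator even when it is not a limit of the problem. We work with uniform inputs and a fixed mixed smoothness class with $2\le p<\infty$ and $1\le q\le 2$. We consider clipped networks with $S$ weights, depth $L$ between a constant and $S^{1/3}$, and $SL\log n\le n$, under mild conditions on the remaining size parameters. For each $n$ we construct one target on which, with probability tending to one, *every* least-squares minimizer over *every* such architecture has squared error at least a constant times $\rho_n$. This holds however fast the output noise variances decay. When the variances are summable, which is exactly when the observations lie in $\ell^2$, kernel ridge regression is polynomially better. The main step is a lower bound of order $SL\log n/n$ on the population error of all minimizers over oversized architectures in this range. It matches the complexity term of the usual oracle inequality, including the logarithm.

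## 1 INTRODUCTION

Networks that predict a sound, an image or the solution of a differential equation produce many output coordinates at once. These coordinates are usually fitted together, with one pool of weights and one squared loss. They need not be equally noisy. If the observations lie in a Hilbert space and the noise is Gaussian, then the noise variances in any orthonormal basis are summable.

The statistical theory of such networks rests mainly on oracle inequalities. For a ReLU network with $S$ nonzero weights and depth $L$, the risk of empirical risk minimization (ERM) is at most of the order of the approximation error plus $SL\log n/n$ (Schmidt-Hieber, 2020). Okumoto & Suzuki (2022) applied this method to dilated CNNs and $\gamma$-smooth functions of infinitely many variables. Reinhardt et al. (2024) obtained ERM rates for holomorphic operators, and Hoang et al. (2026) proved lower bounds for such operators under white noise. The survey of Brugiapaglia et al. (2026) lists, among open directions, the optimality of ERM on other classes and the dependence of the rates on the noise.

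Nishimura & Suzuki (2024), hereafter NS, study operators whose $j$-th output is $\gamma$-smooth and has size $j^{-1/r}$. They state an upper bound $\rho_n\operatorname{polylog}(n)$ for ERM over dilated CNNs and a minimax lower bound $\rho_n$. Their noise assumption only bounds the variances from above, but their lower bound calculation treats the variances as being of constant order. With decaying variances the problem can be easier. Since NS analyze the estimator one output at a time, one might expect their upper bound to improve accordingly. We prove that it does not.

This requires a lower bound for a particular estimator, which information-theoretic arguments cannot supply. Birgé & Massart (1993) showed that ERM can be suboptimal over very large classes, and Chatterjee (2014) characterized its in-sample error over convex sets. The closest work to ours is Kur & Rakhlin (2021), who treat the population error over bounded convex classes. They identify the main obstacle: a minimizer might fit the noise with narrow spikes that cost almost nothing in $L^2$. For neural networks, bad minimizers are known in the interpolating regime (Kohler & Krzyżak, 2019), where good ones can coexist with them (Mücke & Steinwart, 2019). Network classes are not convex, and we know of no earlier sharp population bound for all their minimizers below that regime.

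**Our contributions.** The lower bounds for ERM concern the *admissible* architectures of Definition 5, with depth at least a constant. These include the architectures of NS.

1. We show that overfitting is not benign in these classes. If $SL\log n\ge n^\zeta$ for a fixed $\zeta>0$, and half of the architecture already approximates the target, then every approximate minimizer has squared population error at least $cSL\log n/n$ (Theorem 1).

2. We construct a target on which all these architectures have error at least $c\rho_n$ simultaneously, for any fixed sequence of bounded positive noise variances (Theorem 2). Choosing the architecture from the data therefore does not help.

3. We show that kernel ridge regression is polynomially faster whenever the variances are summable. When $r<4\alpha/(2\alpha+1)$, which always holds for $\alpha\ge1/2$, we also determine the minimax rate for every noise sequence (Theorem 3 and Corollary 4). Under that condition, CNNs trained separately on each output attain the minimax rate up to logarithms, on a subclass containing our hard targets (Proposition 5).

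For example, take $\alpha=2$, $r=3/4$ and noise standard deviations $1/j$. Kernel ridge regression attains the minimax rate $n^{-4/5}$, while the jointly trained CNNs above cannot beat $n^{-1/2}$. Theorems 1 and 2 are the main results. The comparison bounds in item 3 use classical tools.

## 2 PROBLEM SETTING AND NOTATIONS

**Problem setting.** Let $P_X$ be the uniform product measure on $\mathcal M=[0,1]^\infty$. We observe $n$ independent pairs

$$y^{(i)}=f^\circ(x^{(i)})+\xi^{(i)}\in\mathbb R^\infty,\qquad x^{(i)}\sim P_X .$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$, and $\|f\|_2^2=\int\|f(x)\|^2dP_X$. The error of an estimator is $\|\hat f-f^\circ\|_2^2$.

**Notations.** Let $z_+=\max\{z,0\}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the function class, the noise variances and the clipping levels. They never depend on $n$ or on the architecture. Throughout, $n$ is sufficiently large.

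For $k\ge1$ let $\psi_k(z)=\sqrt2\sin 2\pi kz$ and $\psi_{-k}(z)=\sqrt2\cos2\pi kz$, and let $\psi_0=1$. For a finitely supported integer sequence $l$, put $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$. For a finitely supported sequence $s$ of nonnegative integers, put

$$J(s)=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\}.$$

Let $\delta_s$ be the orthogonal projection onto the span of $(\psi_l)_{l\in J(s)}$.

**Definition 1** ($\gamma$-smooth norm; Okumoto & Suzuki, 2022). For a scalar function $g$,

$$\|g\|_{\mathcal F^\gamma_{p,q}}=\Big(\sum_s\big(2^{\gamma(s)}\|\delta_sg\|_{L^p}\big)^q\Big)^{1/q}.$$

**Assumption 2.** The smoothness is mixed: $\gamma(s)=\sum_ia_is_i$, where $0<a_1<a_2\le a_3\le\cdots$ and $a_i\gtrsim i^\eta$ for some $\eta>0$. Moreover $2\le p<\infty$, $1\le q\le2$, $0<r<1$ and $B_2,B_\infty>0$.

The class of NS is

$$\mathcal F=\big\{f:\ \|f_j\|_{\mathcal F^\gamma_{p,q}}\le1,\ \ \|f_j\|_2\le B_2j^{-1/r},\ \ \|f_j\|_\infty\le B_\infty\ \text{ for all }j\big\}.$$

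Let $\mathcal F_\infty\subset\mathcal F$ be the subclass on which also $\|f_j\|_\infty\le B_2j^{-1/r}$. Our hard targets lie in $\mathcal F_\infty$, so the clipping used by NS does not alter them. We set

$$\alpha=a_1,\qquad\theta=\frac{2\alpha}{2\alpha+1},\qquad\rho_n=n^{-\theta(1-r/2)}=n^{-\frac{(2-r)\alpha}{2\alpha+1}} .$$

**Assumption 3.** The noise coordinates are independent of each other and of the inputs, and $\xi_j\sim\mathcal N(0,\sigma_j^2)$ with $0<\sigma_j\le\bar\sigma$. The sequence $(\sigma_j)$ does not depend on $n$.

Both assumptions are in force unless we say otherwise. The noise is *trace-class* if $\sum_j\sigma_j^2<\infty$.

## 3 LOWER BOUNDS ON THE ESTIMATION ERROR OF DILATED CNNS

We use the networks of NS, with more freedom in the clipping.

**Definition 4** (Dilated CNNs). An architecture is a tuple $\mathsf A=(L',B',W',C,L,W,S,B)$. A network with this architecture has two parts.

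- The first part consists of $L'$ linear convolution layers with $C$ channels, filter width $W'$ and filter entries bounded by $B'$. The input has one channel, and layer $l$ maps $z$ to $z'_{c,k}=\sum_{c',t}w_{c,c',t}\,z_{c',\,k+(t-1)(W')^{l-1}}$.
- The $C$ values at position $k=1$ then enter a fully connected ReLU network (FNN). It has $L$ affine layers, all dimensions at most $W$, and at most $S$ nonzero weights and biases, each bounded by $B$.

Output coordinates beyond the last layer's dimension are zero. We denote by $\bar{\mathcal P}(\mathsf A)$ the set of these networks with output $j$ clipped to $[-b_j,b_j]$.

The clipping levels are fixed positive numbers with

$$\sup_jb_j<\infty,\qquad\sum_j\sigma_j^2b_j^2<\infty. \tag{1}$$

The choice $b_j=B_2j^{-1/r}$ of NS always satisfies (1). For trace-class noise, constant levels satisfy it too.

**Definition 5** (Admissible architectures). The *capacity* of $\mathsf A$ is $H=SL\log n$. We call $\mathsf A$ admissible if $B,B'\in[1,\infty]$ and

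$$H\le n,\qquad L\le S^{1/3},\qquad C\le W\le n,\qquad L'W'C^2\le S\le2LW^2 .$$

The condition $S\le2LW^2$ is a normalization, since the FNN has at most $2LW^2$ parameters. Sparse and dense networks are both allowed, with bounded or unbounded weights. The condition $H\le n$ describes the range in which the usual oracle inequality is informative. After the normalization, the architectures in Theorem 3 of NS are admissible.

The empirical loss is

$$\hat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\Big(\|f(x^{(i)})\|^2-2\langle y^{(i)},f(x^{(i)})\rangle\Big).$$

For trace-class noise this differs from the mean squared residual by a term that does not depend on $f$. It remains finite for other noise, because a network has finitely many nonzero outputs. A *$\Delta$-minimizer* is any $\hat f\in\bar{\mathcal P}(\mathsf A)$ with $\hat{\mathcal L}(\hat f)\le\inf_{\bar{\mathcal P}(\mathsf A)}\hat{\mathcal L}+\Delta$.

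### 3.1 THE COST OF SPARE CAPACITY

Let $\bar{\mathcal P}_{1/2}(\mathsf A)$ consist of the zero function and of those $f\in\bar{\mathcal P}(\mathsf A)$ that satisfy $\sup_x|f_1(x)|\le b_1/2$ and can be realized with at most $C-1$ channels, width at most $W/2$ and at most $S/2$ nonzero FNN parameters.

**Theorem 1** (Every minimizer overfits). *Let $0<\zeta<1$. There are a constant $L_0$ depending only on $\zeta$ and a constant $c_0>0$ such that the following holds on an event of probability $1-o(1)$ determined by the inputs and the noise.*

*Let $\mathsf A$ be any admissible architecture with $L\ge L_0$ and $H\ge n^\zeta$. Let $f^\circ$ be any target with*

$$\sup_x\|f^\circ(x)-f^*(x)\|^2\le c_0H/n\quad\text{for some }f^*\in\bar{\mathcal P}_{1/2}(\mathsf A). \tag{2}$$

*Then every $(c_0H/n)$-minimizer $\hat f$ satisfies*

$$\|\hat f-f^\circ\|_2^2\ge c_0\,\frac{SL\log n}{n}.$$

No smoothness is assumed here. The only lower bound on the noise that the proof uses is $\sigma_1>0$, and the same proof covers networks with a single output.

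The proof compares two ways of fitting noise. A network can store about $H$ bits, and a small perturbation spread over the whole domain turns them into a correlation of order $H$ with the noise. Spikes of bounded height are less efficient. We show that a perturbation whose squared $L^2$ norm is a small multiple of $H/n$ can only achieve a small multiple of $H$. A minimizer must therefore move by order $\sqrt{H/n}$ in $L^2$. For this comparison, the upper and lower estimates of the capacity are matched up to a constant factor.

### 3.2 ONE TARGET FOR ALL ARCHITECTURES

**Theorem 2** (The rate $\rho_n$ cannot be improved). *There are a constant $L_0$ depending only on $r$, a constant $c>0$, and deterministic targets $f_n^\circ\in\mathcal F_\infty$ with the following property. With probability $1-o(1)$ under $f_n^\circ$, simultaneously for all admissible $\mathsf A$ with $L\ge L_0$ and all $(cH/n)$-minimizers $\hat f\in\bar{\mathcal P}(\mathsf A)$,*

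$$\|\hat f-f_n^\circ\|_2^2\ge c\max\{\rho_n,\,H/n\}.$$

This matches, up to logarithms, the upper bound stated in Theorem 3 of NS. The bound is simultaneous, so it applies to every rule that selects one of these architectures and returns a minimizer. Examples are cross-validation followed by refitting, a penalty on the architecture, and an oracle that knows $f_n^\circ$.

The target spreads about $n\rho_n$ bits over many outputs. A network of much smaller capacity cannot represent it. A network with enough capacity can instead spend that capacity on the noise in the first output, and Theorem 1 applies. It makes no difference that almost all the outputs carrying the signal may be nearly noiseless.

**Limitations.** The theorems concern the unweighted squared loss, with clipping applied during training. They do not cover weight decay, early stopping far from the optimum, or the reweighting of outputs by noise level used in practice (Kendall et al., 2018). They also exclude $H>n$ and depths outside $[L_0,S^{1/3}]$. As is usual in worst-case bounds, the target in Theorem 2 depends on $n$.

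## 4 COMPARISON WITH KERNEL METHODS

We now measure how far $\rho_n$ is from the best possible rate. Define

$$R_n=\sum_{j\ge1}\min\big\{j^{-2/r},\,(\sigma_j^2/n)^\theta\big\}.$$

For $T>0$ let $k_T(x,x')=\sum_{\gamma(s)<T}\sum_{l\in J(s)}\psi_l(x)\psi_l(x')$, and put

$$\epsilon_j=\max\big\{(\sigma_j^2/n)^{\theta/2},\,(n^{-1}\log^2n)^\alpha\big\}.$$

If $\epsilon_j<j^{-1/r}$, let $\hat f^{\rm KRR}_j$ be kernel ridge regression on output $j$, with kernel $k_T$ for $2^{-T}=\epsilon_j$ and ridge parameter $1/n$. Otherwise let $\hat f_j^{\rm KRR}=0$. This is a linear estimator in the sense of NS. It is tuned using $(a_i)$, $r$ and $(\sigma_j)$, and Theorem 2 allows the choice of architecture to use the same information.

**Theorem 3** (Minimax rate for general noise). *We have*

$$\inf_{\hat f}\sup_{f^\circ\in\mathcal F_\infty}\mathbb E\|\hat f-f^\circ\|_2^2\gtrsim R_n,\qquad\sup_{f^\circ\in\mathcal F}\mathbb E\|\hat f^{\rm KRR}-f^\circ\|_2^2\lesssim R_n+\Big(\frac{\log^2n}{n}\Big)^{(2-r)\alpha}.$$

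*If $r<2\theta$, the minimax risk over both $\mathcal F$ and $\mathcal F_\infty$ is of order $R_n$, and $\hat f^{\rm KRR}$ attains it.*

**Corollary 4** (Reverse separation).

*(i) For all trace-class noise, the worst-case risk of $\hat f^{\rm KRR}$ over $\mathcal F$ is $O\big(n^{-\frac{(2-r)\alpha}{(2-r)\alpha+1}}\big)$. This is polynomially smaller than $\rho_n$.*

*(ii) If $\sum_j\sigma_j^{2\theta}<\infty$ and $r<2\theta$, the minimax risk is of order $n^{-\theta}$. The lower bound $\rho_n$ of Theorem 2 is this rate raised to the power $1-r/2$.*

*(iii) The minimax risk over $\mathcal F$ is $\gtrsim\rho_n$ if and only if $\liminf_{d\to\infty}d^{-1}\sum_{j\le d}\sigma_j^2>0$.*

Part (iii) is the exact noise condition needed for the lower bound in Theorem 2 of NS in our setting. In case (ii), the networks of Theorem 2 need at least of order $n^{2/(2-r)}$ samples to match the worst-case error of kernel ridge regression with $n$ samples. This exponent tends to $2$ as $r\to1$.

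The gap does not come from a lack of expressive power. By the approximation bound of NS (their Theorem 1), some admissible architectures approximate $\mathcal F_\infty$ with squared error $n^{-(2-r)\alpha/(r\alpha+1)}\operatorname{polylog}(n)$, which is below the rate in (i). The next result shows that the polynomial gap disappears when each output has its own budget.

**Proposition 5** (Separately trained CNNs). *Let $r<2\theta$. There is an estimator that fits finitely many outputs by separate least squares over clipped scalar dilated CNNs, sets the other outputs to zero, and has worst-case risk at most $R_n\operatorname{polylog}(n)$ over $\mathcal F_\infty$.*

**Remark 6.** Suppose instead that the smoothness is anisotropic: $\gamma(s)=\max_ia_is_i$, with $1/\alpha=\sum_i1/a_i<\infty$. Then Theorem 2 and Corollary 4(i) hold with an arbitrarily small loss in the exponents, so the polynomial gap persists. See Appendix C.4.

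Our comparison is on a class with fixed $(a_i)$, which is where NS state minimax optimality. It does not contradict their lower bound for linear estimators over unions of classes with unknown important coordinates.

## 5 CONCLUSION

For the architectures studied here, a weight budget large enough to represent many quiet outputs is also large enough to overfit one noisy output. Every least-squares minimizer pays for this in population risk. The exponent of NS therefore cannot be improved for these estimators, although kernel ridge regression has a better exponent for all trace-class noise. Two questions remain open: whether a reweighted loss restores optimality with a shared budget, and what happens when $SL\log n>n$.

# A PROOF OF THEOREM 1

The six integer parameters of an admissible architecture are all at most $n$, so they take at most $n^6$ values. In upper bounds on a network class we may take $B=B'=\infty$.

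We use four lemmas, proved in A.1–A.4. The first two limit what a network can do.

**Lemma 7** (Counting). *Let $\mathsf A$ be admissible, and fix at most $n^7$ triples $(x_t,j_t,z_t)\in\mathcal M\times\mathbb N\times\mathbb R$. As $f$ ranges over the unclipped networks, the vector $(\operatorname{sign}(f_{j_t}(x_t)-z_t))_t$, with entries in $\{-1,0,1\}$, takes at most $e^{24H}$ values.*

**Lemma 8** (Spikes are inefficient). *For every $\varepsilon>0$ there is a constant $A_\varepsilon$ such that, with probability $1-o(1)$, for all admissible $\mathsf A$ with $H\ge n^\zeta$ and all $f,f'\in\bar{\mathcal P}(\mathsf A)$,*

$$\sum_{i=1}^n\langle\xi^{(i)},(f-f')(x^{(i)})\rangle\le\varepsilon H+A_\varepsilon\,n\|f-f'\|_2^2 .$$

The other two lemmas produce a network that fits the noise well.

**Lemma 9** (Storing bits). *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2$ be a power of two, let $1\le\nu\le m$ be an integer, and suppose $M=m^2\nu^2\log_2m\le n$. For all $\omega_0,\dots,\omega_{M-1}\in\{0,1\}$ and $\tau\in[0,1]$ there is a scalar FNN $h$ with*

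$$h(t)=\tau\omega_k\quad\text{whenever }k\le Mt\le k+1-n^{-2}.$$

*Its width is at most $C_0m$ and its depth is at most $C_0(\nu+\log n/\log m)$. All its parameters lie in $[-1,1]$, and its last layer has no bias.*

**Lemma 10.** *For $1\le M\le n$, let $Z_k$ be the sum of $\xi_1^{(i)}$ over the $i$ with $\lfloor Mx_1^{(i)}\rfloor=k$. With probability $1-O(1/M)$,*

$$\sum_{k<M}(Z_k)_+\ge\tfrac14\sigma_1\sqrt{nM},$$

*and every $Mx_1^{(i)}$ has fractional part at most $1-n^{-2}$.*

*Proof of Theorem 1.* **Step 1: room for a second network.** Set $L_0=10C_0/\zeta$ and $w=\lfloor\sqrt{S/(8L)}\rfloor$. Admissibility and $H\ge n^\zeta$ give

$$\sqrt{S/L}\ge S^{1/3}\ge\max\big\{L,\,(n^\zeta/\log n)^{1/4}\big\}.$$

Hence $w\ge\frac14\sqrt{S/L}\ge L/4$. Also $w\le W/2$, because $S\le2LW^2$.

Let $m$ and $\nu$ be the largest powers of two not exceeding $w/C_0$ and $L/(8C_0)$, respectively. Then $1\le\nu\le m$ and $m\ge n^{\zeta/5}$. The number $M=m^2\nu^2\log_2m$ satisfies

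$$c_1H\le M\le H\le n$$

for a constant $c_1>0$ depending only on $\zeta$.

The network of Lemma 9 has width at most $w$ and depth at most $L/8+5C_0/\zeta\le L$. We extend it to depth $L$ by scalar layers with unit weight, which preserve its nonnegative values. It then has at most $2Lw^2\le S/4$ parameters.

Over all architectures, $M$ takes $O(\log^2n)$ values, each at least $c_1n^\zeta$. So the conclusion of Lemma 10 holds for all of them with probability $1-o(1)$. We work on this event.

**Step 2: a competitor.** Put

$$c_2=\min\{1,\,b_1/2,\,\sigma_1/8\},\qquad\tau=c_2\sqrt{M/n},\qquad\omega_k=\mathbf 1\{Z_k>0\},$$

and let $h$ be given by Lemma 9. Take $f^*$ from (2). A channel not used by $f^*$ can carry $x_1$ through the convolution layers, with one unit weight per layer. Run $h(x_1)$ in parallel with the FNN of $f^*$, and add it to the first output.

After clipping, this gives some $f'\in\bar{\mathcal P}(\mathsf A)$. Since $|f_1^*|\le b_1/2$ and $\tau\le b_1/2$, clipping does not change the first output at the sample points. With $e_1$ the first unit vector, we therefore have

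$$f'(x^{(i)})=f^*(x^{(i)})+h(x_1^{(i)})\,e_1 .$$

Up to a term that does not depend on $f$,

$$n\hat{\mathcal L}(f)=\sum_i\|(f-f^\circ)(x^{(i)})\|^2-2\sum_i\langle\xi^{(i)},f(x^{(i)})\rangle .$$

Use $n\hat{\mathcal L}(\hat f)\le n\hat{\mathcal L}(f')+c_0H$. The quadratic term of $\hat f$ is nonnegative, and that of $f'$ is at most $2n\tau^2+2c_0H$ by (2). Hence

$$\begin{aligned}2\sum_i\langle\xi^{(i)},(\hat f-f^*)(x^{(i)})\rangle&\ge2\tau\sum_k(Z_k)_+-2n\tau^2-3c_0H\\&\ge\big(\tfrac12c_2\sigma_1-2c_2^2\big)M-3c_0H\\&\ge(c_3-3c_0)H,\end{aligned}$$

where $c_3=c_1c_2\sigma_1/4$.

**Step 3: conclusion.** Let $\varepsilon=c_3/8$ and $c_0=\min\{c_3/6,\ \varepsilon/(4A_\varepsilon)\}$. Step 2 gives $\sum_i\langle\xi^{(i)},(\hat f-f^*)(x^{(i)})\rangle\ge2\varepsilon H$. On the event of Lemma 8, it follows that

$$\|\hat f-f^*\|_2^2\ge\frac{\varepsilon H}{A_\varepsilon n}\ge\frac{4c_0H}{n}.$$

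The triangle inequality and (2) now give $\|\hat f-f^\circ\|_2\ge\sqrt{c_0H/n}$. ∎

## A.1 PROOF OF LEMMA 7

We use the layer-by-layer argument of Bartlett et al. (2019). It relies on the following bound (Warren, 1968; Pollack & Roy, 1993): $N$ real polynomials of degree at most $D$ in at most $P$ variables have at most $(8eDN)^P$ sign vectors in $\{-1,0,1\}^N$.

Pad the FNN with zeros to width $W$. It has at most $2LW^2\le2n^3$ parameter positions, so its nonzero parameters lie in one of at most $(2n^3)^S$ lists of $S$ positions. Fix such a list. Together with the filter entries, there are at most $2S$ variables.

For a fixed input, the convolution outputs are polynomials of degree at most $L'$ in these variables. Consider a set of parameters on which the signs of all preactivations in earlier layers are fixed at every $x_t$. On this set, the preactivations of the next layer are at most $n^7W\le n^8$ polynomials of degree at most $L'+L\le2n$. Their signs split the set into at most $(16en^9)^{2S}$ pieces. The same bound applies to the thresholded outputs of the last layer.

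The total count is at most $(2n^3)^S(16en^9)^{2SL}\le n^{24SL}$. ∎

## A.2 PROOF OF LEMMA 8

We use a ghost sample much larger than the real one, a device that goes back to Devroye (1982). The events below are projections of Borel sets, and hence are measurable after completion.

Fix an architecture. Let $[f]$ be $f$ with each coordinate rounded toward zero to the grid $n^{-3}\mathbb Z$, and let

$$\mathcal G=\{[f]-[f']:f,f'\in\bar{\mathcal P}(\mathsf A)\}.$$

The values of $[f]$ at $n^2$ points are determined by comparing the unclipped outputs with the grid points in $[-b_j,b_j]$. There are $O(n^2\cdot n\cdot n^3)$ such comparisons. By Lemma 7, $\mathcal G$ has at most $e^{48H}$ restrictions to any $n^2$ points.

For $g\in\mathcal G$ put $v_g(x)=\sum_j\sigma_j^2g_j(x)^2$. Then

$$v_g\le v_0:=4\sum_j\sigma_j^2b_j^2,\qquad\int v_g\,dP_X\le\bar\sigma^2\|g\|_2^2,$$

and $v_0<\infty$ by (1).

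Draw independent points $x_{ik}\sim P_X$ for $1\le i,k\le n$, and independent uniform indices $K_i\in\{1,\dots,n\}$. Realize the sample as $x^{(i)}=x_{iK_i}$, and put $V(g)=n^{-1}\sum_{i,k}v_g(x_{ik})$.

Let $t=50/\varepsilon$ and $D=(e^{t^2v_0/2}-1)/v_0$. By convexity, $e^{t^2v/2}\le1+Dv$ for $0\le v\le v_0$. Conditionally on the array $(x_{ik})$, we get

$$\mathbb E\exp\Big(t\sum_i\langle\xi^{(i)},g(x^{(i)})\rangle\Big)=\prod_i\frac1n\sum_ke^{t^2v_g(x_{ik})/2}\le e^{DV(g)} .$$

Markov's inequality and a union bound over the restrictions give

$$\mathbb P\Big(\exists g\in\mathcal G:\ t\sum_i\langle\xi^{(i)},g(x^{(i)})\rangle>49H+DV(g)\Big)\le e^{-H}. \tag{3}$$

Let $E$ be the event that some $g\in\mathcal G$ satisfies

$$t\sum_i\langle\xi^{(i)},g(x^{(i)})\rangle>49H+D\big(v_0+2n\bar\sigma^2\|g\|_2^2\big).$$

Condition on values of $(K_i,x^{(i)},\xi^{(i)})_{i\le n}$ for which $E$ occurs, and fix such a $g$. The sample points contribute at most $v_0$ to $V(g)$. The other points are still independent with law $P_X$, so their contribution has mean at most $n\bar\sigma^2\|g\|_2^2$. With conditional probability at least $1/2$, we thus have $V(g)\le v_0+2n\bar\sigma^2\|g\|_2^2$, and then the event in (3) occurs.

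Hence $\mathbb P(E)\le2e^{-H}$. Summed over architectures, this is at most $2n^6e^{-n^\zeta}=o(1)$.

It remains to undo the rounding. If $g=[f]-[f']$, then $g$ and $f-f'$ differ by at most $2n^{-3}$ in each of the first $n$ coordinates, and both vanish in the others. So $\|g\|_2^2\le2\|f-f'\|_2^2+8n^{-5}$. Their correlations with the noise differ by at most $2n^{-3}\sum_{i,j\le n}|\xi_j^{(i)}|$, which is at most $1$ with probability $1-O(1/n)$.

On the remaining event, the sum in the lemma is at most

$$\frac{49H}{t}+\frac{4D\bar\sigma^2}{t}\,n\|f-f'\|_2^2+O(1).$$

Since $H\ge n^\zeta$, the last term is at most $H/t$. This proves the lemma with $A_\varepsilon=4D\bar\sigma^2/t$. ∎

## A.3 PROOF OF LEMMA 9

This is a bit extraction construction of the kind used by Bartlett et al. (2019) and Shen et al. (2022). See Ou & Bölcskei (2024) for related bounds with restricted weights. We give the details because we need both the factor $\log m$ and parameters in $[-1,1]$.

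We use three blocks, each of depth $O(1)$ and width $O(m)$.

- *Integer part.* Let $\chi(z)=((z+\Delta)_+-z_+)/\Delta$. If $z\in[0,m)$ has fractional part at most $1-\Delta$, then $\lfloor z\rfloor=\sum_{k=1}^{m-1}\chi(z-k)$.
- *Selection.* The function $\beta(z)=(z+1)_+-2z_++(z-1)_+$ equals $\mathbf 1\{z=0\}$ on the integers. For integers $k,k'$ and $z\in[0,1]$, we have $(z+\beta(k-k')-1)_+=z\mathbf 1\{k=k'\}$.
- *Table.* For any array $(\vartheta_{uv})_{0\le u,v<m}$ with entries in $[0,1]$ and integers $0\le u,v<m$,
$$\vartheta_{uv}=\sum_{v'}\Big(\sum_{u'}\vartheta_{u'v'}\beta(u-u')+\beta(v-v')-1\Big)_+ .$$

Between blocks we carry $O(1)$ nonnegative numbers, which ReLU layers leave unchanged.

**Step 1: decode the cell.** Let $(m_1,\dots,m_5)=(\nu,m,m,\nu,\log_2m)$ and $z_0=t$. Compute

$$k_i=\lfloor m_iz_{i-1}\rfloor,\qquad z_i=m_iz_{i-1}-k_i\qquad(i=1,\dots,5).$$

Then $(k_1,\dots,k_5)$ is the mixed-radix expansion of $k$, and $z_5$ is the fractional part of $Mt$. Since $1-z_i\le m_i(1-z_{i-1})$, each $1-z_i$ is at least $n^{-2}/M\ge n^{-3}$. So the integer part block with $\Delta=n^{-3}$ is exact.

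**Step 2: read a stored number.** For fixed $k_1,\dots,k_4$, the $\log_2m$ bits of $\omega$ indexed by $k_5$ form an integer $D(k_1,\dots,k_4)\in\{0,\dots,m-1\}$. Put

$$\vartheta(k_1,k_2,k_3)=\sum_{i=0}^{\nu-1}D(k_1,k_2,k_3,i)\,(2m)^{-i-1}\in[0,\tfrac12).$$

Use $\nu$ consecutive stages, numbered from $0$. Stage $i$ reads $\vartheta(i,k_2,k_3)$ from a table and adds it to a running sum if $k_1=i$. The result is $z=\vartheta(k_1,k_2,k_3)$.

**Step 3: extract the bit.** Use $\nu$ further stages. Stage $i$ computes $D_i=\lfloor2mz\rfloor$ and replaces $z$ by $2mz-D_i$. If $k_4=i$, it keeps $D_i$, by applying the selection block to $D_i/m$. The digits are below $m$ and the base is $2m$, so all fractional parts are below $1/2$ and $\Delta=1/2$ suffices. A last table, applied to the kept digit and to $k_5$, returns $\omega_k$.

**Step 4: normalize the weights.** So far the depth is $O(\nu)$. The parameters are $O(n^3)$ in the $O(1)$ layers of Step 1, and $O(m)$ elsewhere. Let $\Lambda_i\ge1$ be this bound for layer $i$, and let $\Lambda=\prod_i\Lambda_i$. Then

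$$u:=\lceil\log_m\Lambda\rceil=O(\nu+\log n/\log m).$$

Divide the weights of layer $i$ by $\Lambda_i$ and its biases by $\Lambda_1\cdots\Lambda_i$. By positive homogeneity of the ReLU, the output becomes $\omega_k/\Lambda$. Copying a nonnegative number to $m$ units and summing them multiplies it by $m$, using two layers with unit weights. Do this $u$ times, and finish with the weight $\tau\Lambda/m^u\le1$. ∎

## A.4 PROOF OF LEMMA 10

Let $N$ be the number of sample points in a given cell, and let $\mu=\mathbb EN=n/M\ge1$. We have $\mathbb EN^2\le2\mu^2$. Hölder's inequality gives

$$\mathbb E\sqrt N\ge\mu^{3/2}(\mathbb EN^2)^{-1/2}\ge\sqrt{\mu/2}.$$

Given the inputs, $(Z_k)_+$ has mean $\sigma_1\sqrt{N/(2\pi)}$. So $\Xi=\sum_k(Z_k)_+$ satisfies $\mathbb E\Xi\ge\sigma_1\sqrt{nM}/(2\sqrt\pi)$, and $1/(2\sqrt\pi)>1/4$.

Resampling one observation changes $\Xi$ by at most the sum of the absolute values of the old and new first noise coordinates. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le2n\sigma_1^2$. By Chebyshev's inequality, the first claim fails with probability $O(1/M)$. The second claim fails with probability at most $n\cdot n^{-2}\le1/M$. ∎

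# B PROOF OF THEOREM 2

The targets are built from the following functions, constructed in B.1.

**Lemma 11.** *Let $G\ge1$ be a power of two. There are disjoint sets $I_0,\dots,I_{G-1}\subset\mathcal M$, each of measure $1/(2G)$, and functions $g_\omega$ indexed by $\omega\in\{\pm1\}^G$, such that:*

*(a) $|g_\omega|\le1$ everywhere, and $\omega_kg_\omega\ge1/2$ on $I_k$;*

*(b) $\|g_\omega-g_{\omega'}\|_2^2\le4/G$ if $\omega$ and $\omega'$ differ in one entry;*

*(c) $\|g_\omega\|_{\mathcal F^\gamma_{p,q}}\lesssim G^\alpha$.*

By (a) and (c), there is $\kappa_0\in(0,1/2]$ with the following property. If $0<\kappa\le\kappa_0$ and each output of $f$ is either zero or of the form

$$f_j=\kappa G_j^{-\alpha}g_{\omega_j},\qquad\omega_j\in\{\pm1\}^{G_j},\qquad G_j^{-\alpha}\le j^{-1/r}, \tag{4}$$

then $f\in\mathcal F_\infty$.

*Proof of Theorem 2.* Let $G$ be the smallest power of two with $G\ge n^{1/(2\alpha+1)}$, and let $d=\lfloor G^{r\alpha}\rfloor$. Then

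$$dG^{-2\alpha}\asymp\rho_n,\qquad dG\asymp n\rho_n=n^{\frac{r\alpha+1}{2\alpha+1}},\qquad nG^{-2\alpha}\le G. \tag{5}$$

For $\omega\in\{\pm1\}^{d\times G}$, let $f^\omega$ have outputs $\kappa G^{-\alpha}g_{\omega_j}$ for $j\le d$, and zero for $j>d$. By (4), $f^\omega\in\mathcal F_\infty$. We choose $\omega$ first and $\kappa\le\kappa_0$ afterwards.

**Small architectures.** This part follows the counting idea of Maiorov & Ratsaby (1999). Let $\mu$ be the uniform probability measure on $\Omega=(\bigcup_kI_k)\times\{1,\dots,d\}$, and put

$$E_f=\{(x,j)\in\Omega:f_j(x)>0\}.$$

Clipping preserves signs. By Lemma 7, the sets $E_f$ with $f\in\bar{\mathcal P}(\mathsf A)$ have VC dimension at most $24H/\log2$.

Haussler (1995) showed that a class of VC dimension $V$ has an $\varepsilon$-net of size at most $e(V+1)(2e/\varepsilon)^V$ for the distance $\mu(E\triangle E')$. So our class has a $1/8$-net of size at most $e^{C_1H}$, where $C_1$ is an absolute constant. Put $c_4=1/(16C_1)$.

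Draw $\omega$ uniformly. By Lemma 11(a), $E_{f^\omega}$ is the union of the cells $I_k\times\{j\}$ with $\omega_{jk}=1$. For a fixed set $E$, the distance $\mu(E\triangle E_{f^\omega})$ is therefore an average of $dG$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-dG/8}$.

Take a union bound over the nets of all admissible architectures with $H\le c_4dG$. The total probability is at most $n^6e^{-dG/16}<1$. Hence there is a deterministic $\omega$, not depending on $\kappa$, such that $\mu(E_f\triangle E_{f^\omega})\ge1/8$ for every network $f$ in all these architectures. Set $f_n^\circ=f^\omega$.

On the symmetric difference, $|f_j(x)-f_j^\omega(x)|\ge\kappa G^{-\alpha}/2$. The set $\Omega$ has mass $d/2$ under the product of $P_X$ and counting measure. Therefore

$$\|f-f_n^\circ\|_2^2\ge\frac{\kappa^2dG^{-2\alpha}}{64}.$$

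By (5), this is at least a constant times $\kappa^2\max\{\rho_n,H/n\}$ when $H\le c_4dG$.

**Large architectures.** Take $L_0$ and $c_0$ from Theorem 1 with $\zeta=r/2$, and fix $\kappa=\min\{\kappa_0,\sqrt{c_0c_4}\}$. Suppose $H>c_4dG$. Since $(r\alpha+1)/(2\alpha+1)>r/2$, we have $H\ge n^\zeta$. By (5),

$$\sup_x\|f_n^\circ(x)\|^2\le\kappa^2dG^{-2\alpha}\le\kappa^2dG/n\le c_0H/n .$$

So (2) holds with $f^*=0$. On the event of Theorem 1, every $(c_0H/n)$-minimizer has squared error at least $c_0H/n$. In this case $H/n\gtrsim\rho_n$.

Taking $c\le c_0$ small enough covers both cases. ∎

## B.1 PROOF OF LEMMA 11

Consider the normalized Fejér kernel

$$F(z)=\frac1G\sum_{|l|<G}\Big(1-\frac{|l|}G\Big)\cos(2\pi lz)=\Big(\frac{\sin\pi Gz}{G\sin\pi z}\Big)^2 .$$

It is nonnegative, has integral $1/G$, and satisfies $\sum_{k<G}F(z-k/G)=1$. For $|z|\le1/(4G)$,

$$F(z)\ge1-(\pi Gz)^2/3\ge3/4 .$$

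Let $I_k$ be the set of $x$ for which $x_1$ is within $1/(4G)$ of $k/G$ modulo $1$, and let $g_\omega(x)=\sum_k\omega_kF(x_1-k/G)$. Then (a) follows from the two properties above, and (b) follows from $\int F^2\le\int F=1/G$.

For (c), note that $\delta_sg_\omega=0$ unless $s=(s_1,0,0,\dots)$ with $s_1\le\log_2G$. By M. Riesz's theorem, Fourier partial sum operators are uniformly bounded on $L^p$ for $1<p<\infty$. Hence $\|\delta_sg_\omega\|_{L^p}\lesssim1$, and the norm is at most a constant times $\sum_{s_1\le\log_2G}2^{\alpha s_1}\lesssim G^\alpha$. ∎

# C PROOFS OF THE RESULTS IN SECTION 4

## C.1 PROOF OF THEOREM 3

**Lower bound.** We use Assouad's method. Let $G_j$ be the smallest power of two that is at least $\max\{(n/\sigma_j^2)^{1/(2\alpha+1)},\,j^{1/(r\alpha)}\}$. Take all outputs of the form (4), with $\kappa=\kappa_0$ and independent uniform signs.

Flipping one sign $\omega_{jk}$ changes only output $j$. By Lemma 11(b), the Kullback–Leibler divergence between the two sample laws is at most

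$$\frac{2\kappa_0^2\,n\,G_j^{-2\alpha-1}}{\sigma_j^2}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

On $I_k$, the two versions of output $j$ differ by at least $\kappa_0G_j^{-\alpha}$. For any estimate, the two squared errors integrated over $I_k$ therefore sum to at least $\kappa_0^2G_j^{-2\alpha-1}/4$. So the Bayes risk of output $j$ on $I_k$ is at least $\kappa_0^2G_j^{-2\alpha-1}/16$. Summing over $k$ and $j$ gives

$$\frac{\kappa_0^2}{16}\sum_jG_j^{-2\alpha}\gtrsim R_n .$$

**Upper bound.** Let $\phi(x)$ be the vector of the basis functions appearing in $k_T$, and let $N$ be its length. We have $|J(s)|=2^{\sum_is_i}$. Summing over $s_1$ first gives

$$N\le2\cdot2^{T/\alpha}\prod_{i\ge2}\big(1-2^{1-a_i/\alpha}\big)^{-1}\lesssim2^{T/\alpha}. \tag{6}$$

Moreover $\mathbb E\phi\phi^\top=I$. Since $\psi_k^2+\psi_{-k}^2=2$ for $k\ge1$, we also have $\|\phi(x)\|^2=N$ for all $x$.

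Fix an output with $\epsilon_j<j^{-1/r}$. There are at most $n^{r\alpha}$ such outputs. Write $f_j^\circ=\langle\beta,\phi\rangle+u$, where $u$ is orthogonal to the coordinates of $\phi$. Since $p\ge2$ and $q\le2$, we have $\|u\|_2\le2^{-T}=\epsilon_j$.

Let $\phi_i=\phi(x^{(i)})$ and $\hat\Sigma=n^{-1}\sum_i\phi_i\phi_i^\top$. The ridge coefficient $\hat\beta$ minimizes $\sum_i(y_j^{(i)}-\langle\beta',\phi_i\rangle)^2+\|\beta'\|^2$ over $\beta'$. Hence

$$\hat\beta-\beta=\Big(\hat\Sigma+\frac In\Big)^{-1}\Big(\frac1n\sum_i\phi_i\big(\xi_j^{(i)}+u(x^{(i)})\big)-\frac\beta n\Big).$$

The summands are independent and centered. So the event $\hat\Sigma\succeq I/2$ contributes to $\mathbb E\|\hat\beta-\beta\|^2$ at most

$$\frac{8N(\sigma_j^2+\epsilon_j^2)}n+\frac{8\|f_j^\circ\|_2^2}{n^2}\lesssim\epsilon_j^2+\frac{j^{-2/r}}{n^2}.$$

Here we used $N\lesssim\epsilon_j^{-1/\alpha}\le n/\log^2n$ and $\sigma_j^2/n\le\epsilon_j^{2+1/\alpha}$.

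By the matrix Chernoff inequality (Tropp, 2012), the complementary event has probability at most $Ne^{-n/(8N)}$. This is smaller than every negative power of $n$. Comparing the ridge objective with its value at zero gives $\|\hat\beta\|^2\le\sum_i(y_j^{(i)})^2$, whose mean given the inputs is $O(n)$. So these events contribute $O(n^{-2})$ in total over all fitted outputs.

Each remaining output has squared error at most $B_2^2j^{-2/r}$. The total risk is therefore

$$\lesssim\sum_j\min\{j^{-2/r},\epsilon_j^2\}+n^{-2}.$$

Now use $\sum_j\min\{j^{-2/r},\epsilon^2\}\lesssim\epsilon^{2-r}$ with $\epsilon=(n^{-1}\log^2n)^\alpha$, and note that $R_n\gtrsim n^{-\theta}$ because $\sigma_1>0$. This gives the stated bound.

Finally, $r<2\theta$ is equivalent to $(2-r)\alpha>\theta$. In that case the second term of the bound is $o(R_n)$. ∎

## C.2 PROOF OF COROLLARY 4

Let $V_d=\sum_{j\le d}\sigma_j^2$. Concavity of $z\mapsto z^\theta$ gives, for every $d$,

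$$R_n\lesssim d\Big(\frac{V_d}{dn}\Big)^\theta+d^{1-2/r}. \tag{7}$$

(i) Take $d\asymp n^{r\theta/(2-r\theta)}$. Since $V_d$ is bounded, both terms in (7) are $O(n^{-\theta(2-r)/(2-r\theta)})$, and

$$\frac{\theta(2-r)}{2-r\theta}=\frac{(2-r)\alpha}{(2-r)\alpha+1}.$$

This exponent lies strictly between $(2-r)\alpha/(2\alpha+1)$ and $(2-r)\alpha$. Theorem 3 gives the claim.

(ii) Here $n^{-\theta}\lesssim R_n\le n^{-\theta}\sum_j\sigma_j^{2\theta}$, and Theorem 3 applies.

(iii) Suppose $\liminf V_d/d>0$. The variances are bounded, so for large $d$ a fixed fraction of the first $d$ variances exceeds a fixed positive number. Taking $d=\lfloor n^{r\theta/2}\rfloor$ gives $R_n\gtrsim dn^{-\theta}\asymp\rho_n$.

Conversely, suppose $V_{d_k}/d_k\to0$ along a sequence $d_k\to\infty$. Fix $K>1$ and let $n_k=\lceil(d_k/K)^{2/(r\theta)}\rceil$. By (7), $\limsup_kR_{n_k}/\rho_{n_k}\lesssim K^{1-2/r}$, with a constant that does not depend on $K$. Letting $K\to\infty$ gives $\liminf_nR_n/\rho_n=0$. The second term in the upper bound of Theorem 3 is $o(\rho_n)$, so the minimax risk is not $\gtrsim\rho_n$. ∎

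## C.3 PROOF OF PROPOSITION 5

We use the scalar approximation and covering bounds of Okumoto & Suzuki (2022), in the following form. Under Assumption 2 there is a constant $K$ such that, for each $T\ge1$, some class of scalar dilated CNNs with bounded weights has two properties.

- It approximates, to $L^2$ error $K2^{-T}$, every function in the unit ball of $\mathcal F^\gamma_{p,q}$ that is bounded by $B_\infty$.
- Its sup-norm $\delta$-covering number $\mathcal N$ satisfies $\log\mathcal N\le K2^{T/\alpha}T^K\log(2/\delta)$ for $0<\delta\le1$.

We also need the standard oracle inequality with explicit dependence on the noise level, and we include its short proof. Suppose a scalar class and the target $g^\circ$ are bounded by $b$, and the noise variance is $\sigma^2$. For $u=g-g^\circ$ put

$$Q(g)=\sum_i\big(2\xi^{(i)}u(x^{(i)})-u(x^{(i)})^2\big),\qquad t=\frac1{4(\sigma^2+b^2)} .$$

Integrating over the noise first gives $\mathbb Ee^{t(2\xi u-u^2)}\le\mathbb Ee^{-tu^2/2}\le e^{-t\|u\|_2^2/4}$. By Jensen's inequality, the maximum of $Q(g)+n\|u\|_2^2/4$ over a $\delta$-net has mean at most $t^{-1}\log\mathcal N$. Moving to the net changes this quantity by at most $2\delta\sum_i|\xi^{(i)}|+5nb\delta$. The least-squares estimator $\hat g$ maximizes $Q$, so $\mathbb EQ(\hat g)\ge-n\inf_g\|g-g^\circ\|_2^2$. Therefore

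$$\mathbb E\|\hat g-g^\circ\|_2^2\le4\inf_g\|g-g^\circ\|_2^2+\frac{16(\sigma^2+b^2)\log\mathcal N}n+20\delta(\sigma+b). \tag{8}$$

Now let $\tilde\epsilon_j^{\,2}=((\sigma_j^2+j^{-2/r})/n)^\theta$. If $\tilde\epsilon_j\ge j^{-1/r}$, estimate output $j$ by zero. Otherwise use the class above with $2^{-T}=\tilde\epsilon_j$, clipped at $b=B_2j^{-1/r}$. For targets in $\mathcal F_\infty$, clipping increases neither the approximation error nor the covering number.

For a fitted output, $\tilde\epsilon_j^{\,2}\ge(\tilde\epsilon_j^{\,2}/n)^\theta$. This gives $\tilde\epsilon_j\ge n^{-\alpha}$, so $T=O(\log n)$. By (8) with $\delta=\tilde\epsilon_j^{\,2}$, the risk of this output is at most $\tilde\epsilon_j^{\,2}\operatorname{polylog}(n)$. Finally, since $r<2\theta$,

$$\sum_j\min\{j^{-2/r},\tilde\epsilon_j^{\,2}\}\le R_n+n^{-\theta}\sum_jj^{-2\theta/r}\lesssim R_n .\qquad∎$$

## C.4 PROOF OF REMARK 6

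For the lower bound, fix $\alpha'>\alpha$ and choose $k$ with $\sum_{i\le k}1/a_i>1/\alpha'$. For integers $T\ge1$, let $G_i=2^{\lfloor T/a_i\rfloor}$ and $G=\prod_{i\le k}G_i$. Consecutive values of $G$ have bounded ratio.

In Lemma 11, use tensor products of the translated Fejér kernels of orders $G_1,\dots,G_k$ in the first $k$ coordinates. These $G$ functions are nonnegative and sum to one. Each is at least $3/4$ on its own box with half-sides $1/(4\sqrt kG_i)$, and this box has measure $(2\sqrt k)^{-k}/G$.

A signed sum of these functions has $O(T^k)$ nonzero blocks, all with $\gamma(s)\le T$. Applying Riesz's theorem in each of the $k$ variables shows that its norm is $O(T^k2^T)=O(G^{\alpha'})$. The proof of Theorem 2 now applies with $\alpha'$ in place of $\alpha$, and only the constants change.

For the upper bound, summability of $(1/a_i)$ gives $\#\{i:a_i<T\}=o(T)$. Hence

$$N\le\prod_{a_i<T}2^{1+T/a_i}\le2^{T/\alpha+o(T)} .$$

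So (6) holds with any $\alpha''\in(0,\alpha)$ in place of $\alpha$. The upper bound in Theorem 3 uses the form of $\gamma$ only through (6). Corollary 4(i) therefore holds with $\alpha''$, for the estimator tuned with $\alpha''$. Taking $\alpha'$ and $\alpha''$ close to $\alpha$ proves the remark. ∎
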